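\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Base}{\mathrm{Base}}
\newcommand{\cucm}[1]{X\textrm{-}\mathrm{CUCM}_{#1}}
\newcommand{\cwcm}[1]{X\textrm{-}\mathrm{CWCM}_{#1}}
\newcommand{\clk}{\mathsf{clock}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\mem}{\mathsf{mem}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\Then}{\textsc{Then}}

\title{Realizing Arbitrary NP Degrees in the Manipulation of\\
Same-System Runoff Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
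\maketitle

\begin{abstract}
How freely can the complexity of manipulation vary when an election system is
rerun on its own winners? Do the usual axioms of social choice limit that
freedom? Fitzsimmons, Hemaspaandra, and Hemaspaandra realized all eight
patterns of P and NP-completeness for manipulation with no runoff, with a
runoff, and with a revoting runoff. We characterize the possibilities up to
polynomial-time many-one equivalence, for all numbers of rounds and all
schedules of revoting at once. Assign to each schedule two nontrivial
languages, uniformly in NP, with the first reducible to the second. Then one
election system has, for every schedule, unweighted and weighted manipulation
problems equivalent to the assigned languages. The system has polynomial-time
winners and is anonymous, neutral, homogeneous, monotone, Pareto-efficient, and
Condorcet-consistent. We also give a simple knockout rule whose weighted
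manipulation problem is NP-complete with a runoff but in P with a revoting
runoff. The same separation holds for Top Cycle followed by Plurality, for each
fixed number of candidates from four on.
\end{abstract}

\section{Introduction}

When an election ends with several winners, an obvious remedy is to run the
same system again on those winners. A coalition that wants its favorite elected
must then plan for two rounds, and it may or may not be allowed to change its
votes between them.

Fitzsimmons, Hemaspaandra, and Hemaspaandra~\cite{FHH} compared the three
resulting problems: ordinary manipulation, manipulation with a runoff, and
manipulation with a revoting runoff. Their Realizability Theorem says that each
of the eight ways of labeling these problems ``in P'' or ``NP-complete'' is
correct for some system with polynomial-time winners. They prove this once for
unweighted voters and once, with separate constructions, for weighted voters.

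Five of the eight patterns are surprising, in that a runoff lowers the
complexity or revoting changes it. The systems that realize these five
in~\cite{FHH} all have a reserved candidate name whose bearer wins however the
voters vote. So they are not neutral, Pareto-efficient, or
Condorcet-consistent, and one might hope that such axioms would tie the three
problems together. One might also hope for connections that the eight patterns
cannot express. These could involve degrees between P and NP-complete, the
weighted and unweighted problems of a single system, or longer sequences of
runoffs.

We show that there are no connections beyond the obvious ones. A
\emph{schedule} specifies the number of rounds and the points at which revoting
is allowed. If winners can be computed in polynomial time, then manipulation is
in NP, uniformly in the schedule, and for each schedule the unweighted problem
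reduces to the weighted one. Our main result, Theorem~\ref{t:main}, says that
every assignment of nontrivial many-one degrees that respects these two
constraints is realized by a single election system. That system is anonymous,
neutral, homogeneous, monotone, and Pareto-efficient, and it chooses from the
top cycle. For instance, one such system is NP-complete to manipulate when the
number of rounds is prime, and easy to manipulate otherwise.

The axioms call for a new construction. A neutral system cannot read a formula
from a candidate's name, so the formula must be stored in the votes, where the
manipulators can tamper with it. Moreover, tampering by weighted manipulators
tends to be NP-hard for reasons of arithmetic alone, which would ruin every
upper bound. We store the formula in a regular subtournament of the majority
relation. We then show that a coalition that can disturb this subtournament,
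and can get its favorite into the top cycle, can also win by voting as a bloc.

The system of our main theorem is still artificial. An open problem
in~\cite{FHH} asks for a natural system whose weighted manipulation complexity
with a runoff depends on whether revoting is allowed. The problem is stated
there to be open even if the two rounds may use different systems. We offer an
answer to each version.
\begin{itemize}
\item Under the relegation play-off, a knockout in which losers advance and the
overall loser is dropped, weighted manipulation with a same-system runoff is
NP-complete already for six candidates. With revoting it is in P, with no bound
on the number of candidates (Theorem~\ref{t:releg}).
\item For Top Cycle followed by Plurality, and for each fixed number of
candidates from four on, weighted manipulation is NP-complete without revoting
and in P with it (Theorem~\ref{t:tc}).
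\end{itemize}

\section{Related Work}

The closest work is~\cite{FHH}, whose Realizability Theorem is a special case
of ours. We use two of its ideas: a manipulator's ballot can carry an NP
certificate, and the winner set can carry information from one round to the
next. One feature of its weighted constructions is not preserved here. They are
hard already for a fixed number of candidates, whereas our general construction
uses unboundedly many.

That paper builds on Narodytska and Walsh~\cite{NW}, who studied elections
$X$ \Then\ $Y$ with different rules in the two rounds and who introduced
revoting to this setting. Earlier, Conitzer and Sandholm~\cite{CS} and Elkind
and Lipmaa~\cite{EL} used preliminary rounds to make manipulation hard. Davies,
Narodytska, and Walsh~\cite{DNW} studied the repeated elimination of a weakest
candidate. Narodytska, Walsh, and Xia~\cite{NWX} obtained weighted hardness by
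pitting the winners of two rules against each other. Hemaspaandra,
Hemaspaandra, and Menton~\cite{HHM} built election systems around given
languages for another purpose, that of separating search from decision.

Several of our tools are known. Our default rule, the top cycle of the
Pareto-optimal candidates, is discussed by Brandt and
Lederer~\cite[Remark~8]{BL}. We prescribe majority margins by McGarvey's
method~\cite{McG}, and we use a doubling construction familiar from the theory
of doubly regular tournaments (see~\cite{RB}). Gaspers et al.~\cite{GKNW} used
a spanning tree to find a common ballot for manipulators under Schulze's rule,
and Lemma~\ref{l:three} begins in the same way. The algorithm in
Theorem~\ref{t:releg} adapts the Cup algorithm of Conitzer, Sandholm, and
Lang~\cite{CSL}.

\section{Preliminaries}

An election $E=(C,V)$ has a finite nonempty set $C$ of candidates and a list
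$V$ of votes, each a linear order on $C$. A vote may have a positive integer
weight, written in binary, and then counts as that many copies of itself. For
$W\subseteq C$, we write $E|W$ for the election with all votes restricted
to~$W$.

For distinct candidates $a$ and $b$, the margin $m_E(a,b)$ is the weight
ranking $a$ above $b$ minus the weight ranking $b$ above $a$. We say that $a$
\emph{beats} $b$ if $m_E(a,b)>0$ and \emph{weakly beats} $b$ if
$m_E(a,b)\ge0$. Paths in an election are paths of the weakly-beats relation.
The \emph{top cycle} $\TC(E)$ is the smallest nonempty set whose members beat
all nonmembers. Equivalently, it is the set of candidates that have a path to
every candidate.

We say that $a$ \emph{dominates} $b$ if $V$ is nonempty and every vote ranks
$a$ above $b$. Let $\PO(E)$ be the set of undominated candidates. We will often
use two facts. Every dominated candidate has an undominated dominator. And if
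$a$ dominates $b$, then $a$ beats $b$ and $m_E(a,c)\ge m_E(b,c)$ for every
other~$c$. Put
\[
\Base(E)=\TC(E|\PO(E)).
\]
The set $\TC(E)\cap\PO(E)$ is nonempty and its members beat the rest of
$\PO(E)$. Hence $\Base(E)\subseteq\TC(E)\cap\PO(E)$.

\begin{definition}
An election system $X$ maps each election $E$ to a nonempty set $X(E)$ of its
candidates. It is \emph{well behaved} if it is computable in polynomial time,
also on weighted elections, and has the following properties.
\begin{itemize}
\item \emph{Anonymity and homogeneity:} reordering the votes, or multiplying
all weights by the same positive integer, does not change the winners.
\item \emph{Neutrality:} renaming the candidates renames the winners
accordingly.
\item \emph{Monotonicity:} a winner remains a winner if it is moved up in some
votes and nothing else is changed.
\item \emph{Pareto efficiency:} $X(E)\subseteq\PO(E)$.
\item \emph{The Smith criterion:} $X(E)\subseteq\TC(E)$. In particular, a
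Condorcet winner is the unique winner.
\end{itemize}
\end{definition}

A \emph{schedule} with $r\ge1$ rounds is a binary string $s=s_2\cdots s_r$.
Round~1 is held on all candidates, and round $i>1$ is held on the winners of
round $i-1$. If $s_i=1$, the manipulators may cast new votes in round~$i$. All
other votes are those of the previous round, restricted to the remaining
candidates.

\begin{description}
\item[Name:] $\cwcm{s}$.
\item[Given:] Candidates $C$, the weighted votes of the nonmanipulators, the
list of the manipulators' weights, and a candidate $p\in C$.
\item[Question:] If every round uses $X$, can the manipulators vote, subject to
schedule~$s$, so that $p$ is among the winners of the last round?
\end{description}

The unweighted problem $\cucm{s}$ is the special case in which all weights
are~1. The schedules $\epsilon$, $0$, and $1$ give the classic
problems~\cite{BTT,CSL}, the runoff problems of~\cite{FHH}, and the revoting
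problems of~\cite{FHH}, respectively. (A lone candidate always wins, so it does
not matter whether a runoff is held after a decisive round.)

For a given instance, $M$ denotes the total weight of the manipulators, $m_0$
denotes the margins among the nonmanipulators alone, and $E[\pi]$ denotes the
election in which every manipulator casts the vote~$\pi$.

Finally, $\le_m^p$ and $\equiv_m^p$ denote polynomial-time many-one
reducibility and equivalence. A language is \emph{nontrivial} if neither it nor
its complement is empty. For a language $A$ and a schedule $s$, let
$A_s=\{x\mid\langle s,x\rangle\in A\}$.

\section{Results}

We first determine what is possible in general, and then turn to two concrete
rules.

\subsection{General Realizability Theorem}

\begin{theorem}\label{t:main}
Let $A,B\in\np$. Suppose that for every schedule $s$, the languages $A_s$ and
$B_s$ are nontrivial and $A_s\le_m^p B_s$. Then there is a well-behaved
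election system $X$ such that for every schedule~$s$,
\[
\cucm{s}\equiv_m^p A_s \qquad\text{and}\qquad \cwcm{s}\equiv_m^p B_s .
\]
Both equivalences remain true if the problems are restricted to one
manipulator.
\end{theorem}

This is an exact characterization. Given any well-behaved $X$, define $A$ and
$B$ by $A_s=\cucm{s}$ and $B_s=\cwcm{s}$. These languages are in NP, since one
can guess the votes for all rounds. Each $A_s$ is a special case of $B_s$, and
the Smith criterion provides both yes-instances and no-instances.

\begin{corollary}\label{c:27}
For each of ordinary, runoff, and revoting manipulation, choose one of the
pairs \textup{(P, P)}, \textup{(P, NP-complete)}, and
\textup{(NP-complete, NP-complete)}. For each of the $27$ choices, some
well-behaved system has the chosen pairs as its unweighted and weighted
complexities.
\end{corollary}

\begin{proof}
For $s\in\{\epsilon,0,1\}$, let each of $A_s$ and $B_s$ be $\{\epsilon\}$ or
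SAT, as required. For all other $s$, let $A_s=B_s=\{\epsilon\}$.
\end{proof}

Corollary~\ref{c:27} contains both parts of the Realizability Theorem
of~\cite{FHH}. If $\p\ne\np$, the fourth pair is impossible, and one can also
replace SAT by NP-intermediate languages, which exist by Ladner's
theorem~\cite{Lad}.

\begin{corollary}\label{c:re}
For every recursively enumerable set $H$ of schedules, there is a well-behaved
$X$ such that $\cucm{s}$ and $\cwcm{s}$ are $\np$-complete for $s\in H$ and are
in $\p$ for $s\notin H$.
\end{corollary}

\begin{proof}
Let $A_s=B_s$ consist of $\epsilon$ and all strings $1^j0\psi$ such that
$\psi\in\mathrm{SAT}$ and a fixed enumerator of $H$ prints $s$ within $j$
steps.
\end{proof}

So if $\p\ne\np$, there is a well-behaved system for which it is undecidable
whether a given number of runoffs makes manipulation easy.

The rest of this subsection proves Theorem~\ref{t:main}. Our system agrees with
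$\Base$ except on elections that contain a \emph{kernel}, a set of candidates
whose majority relation encodes a schedule $s$ and a string~$x$. Kernel members
always win. Any other candidate needs a \emph{ticket}, and the votes on the
kernel send a \emph{signal} that decides which tickets are renewed. One signal
can be sent only with a certificate for~$x$, and we arrange that this signal is
of use only under schedule~$s$.

\subsubsection{Kernels}

Fix polynomial-time verifiers for $A$ and $B$ whose certificates for
$\langle s,x\rangle$ have length exactly $q=q(|s|+|x|)$, for some polynomial
$q(\cdot)$. A \emph{code} is a binary string
$z=\langle s,x,\mu,0^{4r+q}\rangle$, where $s$ is a schedule with $r$ rounds,
$x$ is a string, and $\mu\in\{\mathrm{u},\mathrm{w}\}$ is the \emph{mode}. We
use a standard tupling function, so $|z|\ge4r+q$. A \emph{certificate for $z$}
is a certificate for $x\in A_s$ in mode u, and for $x\in B_s$ in mode~w.

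Given a code $z$, let $T_z$ be the tournament whose strong components, from top
to bottom, spell $1z1$. A 0 is spelled by a single vertex, and a 1 by the
strongly connected tournament on four vertices. Number the vertices
$1,\dots,n$ in a fixed way, and note that $n\ge|z|+8$. The \emph{code
tournament} $R_z$ has vertices
$\infty,\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n$. Its arcs are
$\infty\to\alpha_i\to\beta_i\to\infty$ for each $i$ and, for each arc $i\to j$
of $T_z$,
\[
\alpha_i\to\alpha_j,\qquad \beta_i\to\beta_j,\qquad
\alpha_j\to\beta_i,\qquad \beta_j\to\alpha_i .
\]
This tournament is regular: each of its $2n+1\ge17$ vertices has
out-degree~$n$. So as many arcs leave any vertex set as enter it, and at least
$n$ arcs leave every nonempty proper subset. In particular, $R_z$ is strongly
connected and remains so if one arc is deleted.

\begin{lemma}\label{l:decode}
One can decide in polynomial time whether a digraph is isomorphic to some
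$R_z$. If it is, then $z$ and the isomorphism are unique and can be found in
polynomial time.
\end{lemma}

\begin{proof}
Call two vertices \emph{opposite} if every other vertex has an arc to exactly
one of them. By construction, $\alpha_i$ and $\beta_i$ are opposite. Every
vertex $i$ of $T_z$ has an outgoing arc $i\to j$ and an incoming arc $j'\to i$.
Then $\alpha_j$ has an arc to neither of $\infty$ and $\alpha_i$, while
$\beta_{j'}$ has arcs to both $\infty$ and $\beta_i$. So $\infty$ is the only
vertex without an opposite.

The out-neighbors of $\infty$ induce a copy of $T_z$, as do its in-neighbors.
The strong components of either copy reveal~$z$. A four-vertex component has
out-degrees $1,1,2,2$, and two vertices of equal out-degree are told apart by
the arc between them. So every vertex is identified. It remains only to check
that $z$ is a code and that the resulting map is an isomorphism.
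\end{proof}

\begin{definition}
A \emph{kernel} of an election $E$ is a set $K\subseteq\PO(E)$ such that the
beats relation on $K$ is isomorphic to a code tournament, and each member of
$\PO(E)-K$ weakly beats at most one member of~$K$.
\end{definition}

\begin{lemma}\label{l:kernel}
\begin{enumerate}
\item Let $E$ and $E'$ have the same candidates, and let $d$ be one of them.
Suppose that $\PO(E)-\{d\}=\PO(E')-\{d\}$ and that all margins not involving
$d$ agree. If $K$ is a kernel of $E$ and $K'$ is a kernel of $E'$, then $K=K'$.
\item An election has at most one kernel. One can find it, or determine that
there is none, in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~1, put $J=K-\{d\}$, $J'=K'-\{d\}$, $D=J-J'$, and $D'=J'-J$. Each
member of $D$ weakly beats at most one member of $J'$, and each member of $D'$
weakly beats at most one member of~$J$.

Suppose $D\ne\emptyset$. Some member of $D$ beats at most $(|D|-1)/2$ members
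of $D$, and every member of $J$ beats at least $(|J|-2)/2$ members of~$J$. Thus
\[
(|J|-2)/2\le(|D|-1)/2+1,
\]
which says that $|J\cap J'|\le3$. Hence $|D|,|D'|\ge13$. But in each pair from
$D\times D'$ one candidate weakly beats the other, so
$|D|\,|D'|\le|D|+|D'|$, a contradiction. So $D=\emptyset$, and by symmetry
$J=J'$. Since $|K|$ and $|K'|$ are both odd, $K=K'$.

Taking $E'=E$ gives uniqueness. To find a kernel $K$, start with any three of
its members, and keep adding undominated candidates that weakly beat at least
two members of the current set. This process never leaves~$K$. If it stopped at
$K-D$ with $D\ne\emptyset$, the same count would give
$(|K|-1)/2\le(|D|-1)/2+1$, that is, $|K-D|\le2$, which is false. So it
produces~$K$. We can therefore try all triples and test each result with
Lemma~\ref{l:decode}.
\end{proof}

\subsubsection{Signals and Tickets}

Let $K$ be the kernel of $E$, with code $z=\langle s,x,\mu,0^{4r+q}\rangle$.
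Lemma~\ref{l:decode} gives a numbering $k_1,\dots,k_{2n+1}$ of $K$ that does
not depend on the candidates' names. We classify votes by their restrictions
to~$K$.
\begin{itemize}
\item A vote is a \emph{flag} if its top kernel member is $k_1$.
\item A vote is \emph{certifying} if its top kernel member is $k_2$ and
$y_1\cdots y_q$ is a certificate for $z$, where $y_i=1$ exactly if the vote
ranks $k_{2i+1}$ above $k_{2i+2}$.
\item A vote is \emph{blank} if its top kernel member is neither $k_1$
nor~$k_2$.
\end{itemize}
A certifying vote can be cast if and only if $z$ has a certificate.

Let $\theta=1$ in mode u and $\theta=2^{-q}$ in mode~w. The \emph{signal} of
$E$ is $1$ if some vote is a flag. It is $*$ if no vote is a flag and the
certifying votes' share of the total weight lies in $(0,\theta]$. Otherwise it
is~$0$. The signal depends only on $E|K$. A bar over a signal, or over a word
of signals, means that each $*$ is replaced by~$0$.

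If a member of $\PO(E)-K$ weakly beats a kernel member, we say that it
\emph{holds} that kernel member as its \emph{ticket}. Let $S(E)\subseteq K$ be
the set of tickets held. We give the members of
$\Gamma=\{k_1,\dots,k_{4r+1}\}$ the additional names
\[
\clk_0,\dots,\clk_{r-1},\qquad
\on_j,\ \off_j,\ \mem_j\quad(1\le j\le r),\qquad \goal .
\]
The \emph{level} of $\goal$ is $r$, and the level of each of the others is its
subscript. The \emph{script} is the binary word $e=e_1\cdots e_r$ with $e_1=0$
and $e_i=e_{i-1}\oplus s_i$. It changes value exactly where $s$ permits
revoting.

For a signal $\sigma$ and a set $S\subseteq K$, we now define the set
$F_\sigma(S)\subseteq S$ of \emph{renewed} tickets. Neither $\clk_0$ nor any
ticket outside $\Gamma$ is ever renewed. A ticket in $S$ of level $j\ge1$ is
renewed exactly if
\[
\clk_{j-2}\in S,\quad\text{or}\quad
\clk_{j-1}\in S\text{ and the ticket's test holds.}
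\]
Here ``$\clk_{-1}\in S$'' is false, and the tests are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Ticket & Test\\ \hline
$\clk_j$ & true\\
$\on_1$ & $\bar\sigma=e_1$\\
$\on_j$, $j>1$ & $\on_{j-1}\in S$ and $\bar\sigma=e_j$\\
$\off_1$ & false\\
$\off_j$, $j>1$ & $\off_{j-1}\in S$, or
  ($\on_{j-1}\in S$ and $s_j=0$ and $\bar\sigma\ne e_j$)\\
$\mem_1$ & $\sigma=1$, or ($\sigma=*$ and $\Gamma\subseteq S$)\\
$\mem_j$, $j>1$ & $\mem_{j-1}\in S$\\
$\goal$ & the test of $\off_r$ holds, or those of $\on_r$ and $\mem_r$ both hold
\end{tabular}
\end{center}
Note that $F_\sigma$ preserves inclusion: $S\subseteq S'$ implies
$F_\sigma(S)\subseteq F_\sigma(S')$.

For a word $\omega=\sigma_1\cdots\sigma_\rho$ of signals, let
$F_\omega=F_{\sigma_\rho}\circ\cdots\circ F_{\sigma_1}$. The word \emph{obeys}
a schedule $t$ if $t$ has $\rho$ rounds and $\sigma_i=\sigma_{i-1}$ whenever
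$t_i=0$. If $\omega$ obeys $t$, then so does~$\bar\omega$.

\begin{lemma}\label{l:tickets}
\begin{enumerate}
\item Some word $\omega$ obeying $s$ has $\goal\in F_\omega(\Gamma)$, and every
such word contains~$*$.
\item Let $t\ne s$ be a schedule and let $S\subseteq K$. If $y\in F_\omega(S)$
for some word $\omega$ obeying $t$, then this is so for some word over
$\{0,1\}$ obeying~$t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega=\sigma_1\cdots\sigma_\rho$, and put $S_0=\Gamma$ and
$S_i=F_{\sigma_i}(S_{i-1})$. By induction on $i$, we have $\clk_j\in S_i$
exactly if $i\le j$. So a ticket of level $j\ge1$ is in $S_i$ for all $i<j$, is
in $S_j$ exactly if its test holds for $\sigma_j$ and $S_{j-1}$, and is in no
later set. Induction on $j\le\min(r,\rho)$ now gives the following.
\begin{itemize}
\item $\on_j\in S_j$ exactly if $\bar\omega$ and $e$ agree in their first $j$
positions.
\item $\off_j\in S_j$ exactly if they first differ at a position $i$ with
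$2\le i\le j$ and $s_i=0$.
\item $\mem_j\in S_j$ exactly if $\sigma_1\ne0$.
\end{itemize}
Hence for $\rho=r$ we have $\goal\in F_\omega(\Gamma)$ exactly if
\begin{itemize}
\item[(G1)] $\bar\omega$ and $e$ first differ at a position $i\ge2$ with
$s_i=0$, or
\item[(G2)] $\bar\omega=e$ and $\sigma_1=*$.
\end{itemize}

A word obeying $s$ cannot satisfy (G1), since that would give
$\bar\sigma_i=\bar\sigma_{i-1}=e_{i-1}=e_i$. Replacing every 0 of $e$ by $*$
gives a word that obeys $s$ and satisfies (G2). This proves part~1.

For part~2, first let $\Gamma\not\subseteq S$. The maps $F_*$ and $F_0$ agree
on all subsets of $S$, so $\bar\omega$ works. Now let $\Gamma\subseteq S$, so
that every word gives the same result on $S$ as on~$\Gamma$. By the description
above, $\bar\omega$ works unless $y=\mem_\rho$, or $y=\goal$, $\rho=r$, and
(G2) holds. In the first case $1^\rho$ works. In the second case $e$ obeys $t$,
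so $t_i=1$ whenever $s_i=1$. Since $t\ne s$, there is a $j$ with $t_j=1$ and
$s_j=0$. Then $e_1\cdots e_{j-1}$, followed by $r-j+1$ copies of $1-e_j$, obeys
$t$ and satisfies~(G1).
\end{proof}

\subsubsection{The Election System}

If $E$ has no kernel, let $X(E)=\Base(E)$. If $E$ has kernel $K$ and signal
$\sigma$, let
\[
X(E)=K\cup\{c\in\PO(E)-K\mid c\text{ holds a ticket in }F_\sigma(S(E))\}.
\]

\begin{lemma}\label{l:axioms}
$X$ is well behaved.
\end{lemma}

\begin{proof}
Winner sets are nonempty, and anonymity and homogeneity are immediate.
Lemmas~\ref{l:decode} and~\ref{l:kernel} give neutrality and polynomial-time
computability. A kernel is strongly connected, and each undominated nonmember
is beaten by one of its members. So all kernel members and ticket holders are
in $\Base(E)$. Thus $X(E)\subseteq\Base(E)$ always, which gives Pareto
efficiency and the Smith criterion.

For monotonicity, let $c\in X(E)$, and obtain $E'$ by moving $c$ up in some
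votes. Then $c\in\PO(E')\subseteq\PO(E)$, and in $E'$ the candidate $c$
dominates every member of $D=\PO(E)-\PO(E')$.

We first show that $c\in\Base(E')$. Let $y\in\PO(E')-\{c\}$. There is a simple
path from $c$ to $y$ in $E|\PO(E)$, and it is also a path in~$E'$. If it meets
$D$, let $d$ be its last vertex in~$D$. As $c$ dominates $d$ in $E'$, it weakly
beats the successor of $d$ there. Either way, $c$ has a path to $y$ in
$E'|\PO(E')$.

So $c\in X(E')$, except possibly if $E'$ has a kernel $K$ with $c\notin K$. In
that case $K\subseteq\PO(E)$ and $E|K=E'|K$. A candidate in
$\PO(E')-K-\{c\}$ weakly beats the same members of $K$ in both elections. And
any member of $K$ that is weakly beaten in $E$ by a candidate in $D\cup\{c\}$
is weakly beaten by $c$ in $E'$, so there is at most one such member. Hence $K$
is also the kernel of $E$, with the same signal. Since $c\in X(E)$, it holds a
renewed ticket in~$E$. By what we just showed, it holds the same ticket in
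$E'$, and members of $D$ hold no other ticket in~$E$. Therefore $S(E')=S(E)$
and $c\in X(E')$.
\end{proof}

Call an election $E$ \emph{safe} for $p$ if either $p$ is in the kernel of $E$,
or $E$ has no kernel and $p\in\Base(E)$.

\begin{lemma}\label{l:safe}
If the first round is safe for $p$ and no vote is ever changed, then $p$ wins
every round.
\end{lemma}

\begin{proof}
Let $E$ be safe and let $W=X(E)$, so that $p\in W$. It suffices to show that
$E|W$ is safe. No member of $W$ is dominated. If $E$ has a kernel, it is
therefore the kernel of $E|W$. If $E$ has none, then all members of $W$ beat
all members of $\PO(E)-W$, so a kernel of $E|W$ would be a kernel of~$E$. Thus
$E|W$ has no kernel, and $\Base(E|W)=W$.
\end{proof}

\subsubsection{Manipulating the System}

An instance with at least one manipulator is \emph{locked} on a set
$K\subseteq C-\{p\}$ if
\begin{itemize}
\item[(L1)] the pairs $(a,b)$ in $K$ with $m_0(a,b)>M$ form a copy of a code
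tournament on $K$, and
\item[(L2)] for each $c\notin K$, at most one $k\in K$ has $m_0(c,k)+M\ge0$.
\end{itemize}
The next lemma is the heart of the upper bounds. It disposes of all instances
that are not locked, whatever the weights and the schedule.

\begin{lemma}\label{l:three}
Given a weighted instance with at least one manipulator, one can in polynomial
time do one of the following: determine that $p$ cannot win the first round,
find a vote $\pi$ such that $E[\pi]$ is safe for $p$, or find a set on which
the instance is locked.
\end{lemma}

\begin{proof}
Form the digraph with an arc $a\to b$ whenever $m_0(a,b)+M\ge0$. If some
candidate is unreachable from $p$, then $p$ is never in the top cycle and
cannot win the first round. Otherwise let $\pi_0$ list the candidates in
breadth-first order from~$p$.

In $E[\pi_0]$, each candidate other than $p$ is weakly beaten by an earlier
one. That earlier one can be taken to be undominated, since its dominators come
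earlier still. Hence:
\begin{itemize}
\item[($\dagger$)] In $E[\pi_0]$, every candidate is reached from $p$ by a path
that moves forward in $\pi_0$ and whose vertices, except possibly the last, are
undominated.
\end{itemize}
As $p$ is undominated, $p\in\Base(E[\pi_0])$. So $E[\pi_0]$ is safe unless it
has a kernel $K$ with $p\notin K$. Assume that it does, and let $|K|=2n+1$. The
nonmanipulators then strictly outweigh the manipulators. Otherwise no candidate
would beat an earlier one, and the beats relation on $K$ would have no cycle.

Construct votes $\pi_0,\pi_1,\dots,\pi_L$, with $L\le|C|^2$, by swapping two
adjacent candidates at each step. First move $K$ to the bottom, always swapping
a member of $K$ with a nonmember directly below it. Then reverse the order
of~$K$ by swaps within~$K$.

A swap of $a$ and $b$ affects only the margin and the domination relation
between $a$ and~$b$. Let $d$ be the one of the two that the first
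nonmanipulator ranks lower. Then $d$ never dominates the other, so only $d$ can
enter or leave the set of undominated candidates. By Lemma~\ref{l:kernel}, if
$E[\pi_{i-1}]$ and $E[\pi_i]$ both have kernels, the kernels are the same set.

\medskip\noindent\emph{Case 1: Some $E[\pi_i]$ has no kernel.}
Take the least such $i$, and put $E=E[\pi_{i-1}]$ and $E'=E[\pi_i]$. Then $K$
is the kernel of~$E$. In $E$, no candidate weakly beats more than $n$ members
of $K$. This holds for undominated candidates by the definition of a kernel,
and for the others by passing to an undominated dominator. We make four
observations about~$E'$.
\begin{enumerate}
\item $K\subseteq\PO(E')$. Suppose that $a$ dominates $b\in K$ in~$E'$. Then
$a$ and $b$ are the swapped pair. All nonmanipulators rank $a$ above $b$, so
$a$ beats $b$ in $E$ too. For each of the $n$ members $k$ of $K$ that $b$ beats
in~$E$,
\[
m_E(a,k)=m_{E'}(a,k)\ge m_{E'}(b,k)=m_E(b,k)>0 .
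\]
So $a$ beats $n+1$ members of $K$ in $E$, which is impossible.
\item $K$ is strongly connected in $E'$, since at most one arc of the code
tournament is lost.
\item Each candidate outside $K$ is beaten by at least $n+1$ members of $K$ in
$E$, and so by at least $n$ of them in~$E'$.
\item There is a path in $E'|\PO(E')$ from $p$ to the member $k$ of $K$ that
comes first in~$\pi_0$. Indeed, the candidates before $k$ take part in no swap.
So their margins do not change, and neither does whether they are dominated.
The path given by ($\dagger$) therefore survives.
\end{enumerate}
Together these show that $p\in\Base(E')$. So $E'$ is safe.

\medskip\noindent\emph{Case 2: Every $E[\pi_i]$ has a kernel.}
All these kernels equal~$K$. Two regular tournaments cannot differ in exactly
one arc, so the tournament on $K$ never changes. The votes $\pi_0$ and $\pi_L$
order each pair in $K$ oppositely. Hence $m_0(a,b)-M>0$ for each arc $a\to b$
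of this tournament, which is (L1).

In $E[\pi_L]$, the manipulators rank $K$ last, so no member of $K$ dominates a
nonmember. Each $c\notin K$ is thus undominated or dominated by an undominated
nonmember. Either way it weakly beats at most one $k\in K$. Its margin against
$k$ is $m_0(c,k)+M$, so (L2) holds.
\end{proof}

Now consider an instance that is locked on $K$, where $|K|=2n+1$. However the
manipulators vote, and whichever nonmembers are deleted, $K$ is the kernel.
This follows from (L1) and (L2), since a dominator of a member of $K$ would
have to beat $n+1$ members of~$K$. In particular, $K$ survives every round.

For $c\notin K$, let $\tau(c)$ be the member of $K$ described in (L2), if there
is one. Let $U$ be the set of all values of~$\tau$. Let
$\Omega\subseteq\{0,*,1\}$ be the set of signals that the manipulators can
produce. Since signals depend only on the votes restricted to $K$, this set is
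the same in every round.

\begin{lemma}\label{l:locked}
In a locked instance, $p$ can be made a winner under schedule $t$ if and only
if $\tau(p)$ is defined and lies in $F_\omega(U)$ for some word $\omega$ over
$\Omega$ that obeys~$t$.
\end{lemma}

\begin{proof}
Any way of voting under $t$ produces a word
$\omega=\sigma_1\cdots\sigma_\rho$ over $\Omega$ that obeys~$t$. Let $U_i$ be
the set of values of $\tau$ on the candidates outside $K$ that remain after
round $i$, with $U_0=U$. A candidate $c$ can hold no ticket but $\tau(c)$. So
the tickets held in round $i$ form a subset of $U_{i-1}$, and
$U_i\subseteq F_{\sigma_i}(U_{i-1})$ because $F_{\sigma_i}$ preserves
inclusion. By induction, $U_\rho\subseteq F_\omega(U)$. If $p$ wins the last
round, then $\tau(p)\in U_\rho$.

Conversely, let $\omega$ be as in the statement. For each signal in $\Omega$,
fix manipulator votes on $K$ that produce it. In round $i$, let each
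manipulator rank $p$ first, then the other nonmembers of $K$ in a fixed order,
and then $K$ as fixed for~$\sigma_i$. This is allowed under~$t$. Each remaining
$c\notin K$ now weakly beats $\tau(c)$, if that is defined. If such a $c$ is
dominated, then it has an undominated dominator outside $K$, which holds
$\tau(c)$. So the set of tickets held in round $i$ is exactly $U_{i-1}$, and
$U_i=F_{\sigma_i}(U_{i-1})$. The candidate $p$ is never dominated, and
$\tau(p)\in U_\rho\subseteq U_i$ for every~$i$. So $p$ wins every round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:axioms}, $X$ is well behaved. For a locked instance with code
$z$, the set $\Omega$ is as follows.
\begin{itemize}
\item[(a)] If a nonmanipulator casts a flag, then $\Omega=\{1\}$.
\item[(b)] Suppose that no nonmanipulator casts a flag but one casts a
certifying vote. The certifying share is then always positive. It is smallest
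if all manipulators cast blank votes, and largest if they all copy that
certifying vote. So $\Omega$ consists of $1$ and the signals of these two
elections.
\item[(c)] Otherwise $0,1\in\Omega$. Also, $*\in\Omega$ exactly if $z$ has a
certificate and the lightest manipulator's share of the total weight is at
most~$\theta$.
\end{itemize}

\noindent\emph{Upper bounds.}
Fix a schedule $t$. Whenever we can decide an instance outright, our reduction
outputs a fixed member or nonmember of the target language. These exist by
nontriviality.

Instances without manipulators are decided by simulation. For the others,
Lemmas~\ref{l:three} and~\ref{l:safe} either decide the instance or show it to
be locked, say with code $z=\langle s,x,\mu,0^{4r+q}\rangle$. Since $t$ is
fixed, only constantly many words obey it. So Lemma~\ref{l:locked} decides the
instance in polynomial time once $\Omega$ is known. That covers cases (a)
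and~(b), and case (c) if the lightest manipulator's share exceeds~$\theta$.

In the remaining case, compute the answer for $\Omega=\{0,1\}$ and for
$\Omega=\{0,*,1\}$. If the two answers agree, we are done. If they differ, then
$s=t$ by part~2 of Lemma~\ref{l:tickets}, and the instance is a yes-instance
exactly if $z$ has a certificate. That means $x\in A_t$ in mode u and
$x\in B_t$ in mode~w. Since $A_t\le_m^p B_t$, we obtain
$\cwcm{t}\le_m^p B_t$.

If an unweighted instance reaches this last step in mode w, then a single voter
has a share of at most $2^{-q}$. So there are at least $2^q$ voters, and we can
try all possible certificates in polynomial time. Only mode u is left, and
hence $\cucm{t}\le_m^p A_t$. Both reductions apply in particular to instances
with one manipulator.

\medskip\noindent\emph{Lower bounds.}
Fix $s$ and $\mu$. Given $x$, form the code
$z=\langle s,x,\mu,0^{4r+q}\rangle$. The candidates are the vertex set $K$ of
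$R_z$ and one new candidate $d_y$ for each $y\in\Gamma$. Let $p=d_{\goal}$. We
want the arcs of $R_z$, the arcs $d_y\to y$, and the arcs $k\to d_y$ for all
$k\in K-\{y\}$. For each wanted arc $a\to b$, choose distinct
$h,h'\in K-\{k_1,k_2,a,b\}$ and add two nonmanipulators voting
\[
h>a>b>\overrightarrow{Z}>h'
\qquad\text{and}\qquad
h'>\overleftarrow{Z}>a>b>h .
\]
Here $\overrightarrow{Z}$ lists the other candidates and $\overleftarrow{Z}$ is
its reverse. Both votes are blank, and they cancel on every pair but $\{a,b\}$.
Give each nonmanipulator weight 1 in mode u and weight $2^q$ in mode~w. Add one
manipulator of weight~1.

Every wanted arc has $m_0\ge2>M$. So the instance is locked on $K$, with
$U=\Gamma$ and $\tau(p)=\goal$. Case (c) applies, and the manipulator's share
is at most~$\theta$. By Lemma~\ref{l:locked} and part~1 of
Lemma~\ref{l:tickets}, $p$ can be made a winner under $s$ exactly if $z$ has a
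certificate. Mode u gives $A_s\le_m^p\cucm{s}$, and mode w gives
$B_s\le_m^p\cwcm{s}$.
\end{proof}

\subsection{Specific Voting Rules}

We now show that revoting can lower the complexity of weighted manipulation for
rules that involve no coding. All problems in this subsection are clearly in
NP. Both hardness proofs reduce from the NP-complete problem Partition: given
positive integers with sum $2Q$, do some of them sum to~$Q$? In both, the given
integers become the manipulators' weights.

Our first rule is the play-off that some sports leagues use to decide which
team is relegated. In \emph{Relegation}, the candidates are seeded in order of
their names, and initially all are at risk. In each stage, the candidates at
risk are listed by seed, and the first meets the second, the third meets the
fourth, and so on. An unpaired last candidate stays at risk. Each match is
decided by majority, with ties going to the earlier seed, and its winner is no
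longer at risk. The last candidate at risk is dropped, and all others are
winners. (If there is only one candidate, it wins.)

\begin{theorem}\label{t:releg}
For Relegation, weighted manipulation is in $\p$ without a runoff and in $\p$
with a revoting runoff. With a runoff but no revoting it is $\np$-complete,
even for six candidates.
\end{theorem}

\begin{proof}
The matches form a binary tree that depends only on the candidate set. For each
node, we compute the candidates that the manipulators can leave at risk there,
starting from the leaves. A candidate $x$ from one child qualifies exactly if
it qualifies at that child, and some $y$ that qualifies at the other child wins
its match with $x$ when all manipulators rank $y$ above~$x$. Necessity is
clear. For sufficiency, the two subtrees have disjoint candidate sets, so each
manipulator can concatenate its votes on them, with the subtree of $y$ first.

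So for $|C|\ge2$ we can find in polynomial time all candidates that can be
dropped. Without a runoff, $p$ can win exactly if some $x\ne p$ can be dropped.
With a revoting runoff, $p$ can win exactly if, for some such $x$, it can win a
single round on $C-\{x\}$. Both tests take polynomial time.

For hardness, use the candidates $a,b,c,d,e,p$, seeded in this order. Let
\[
m_0(d,c)=m_0(c,b)=1,\qquad m_0(b,d)=1-2Q,
\]
and let $m_0$ be $2Q+1$ on each of the twelve arcs
\[
b\to a,e,p;\qquad c\to a,e,p;\qquad a\to d,e;\qquad
e\to d,p;\qquad p\to a,d .
\]
All these margins are odd. So they can be obtained from one vote of weight 1 by
adding, for each pair of candidates, at most two weighted votes that cancel on
all other pairs~\cite{McG}. The manipulators cannot overturn the twelve arcs.
They change each margin by an even number, so there are no ties.

After the first stage of round~1, the candidates at risk are $a$, the loser of
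the match between $c$ and $d$, and~$p$.
\begin{itemize}
\item Suppose $c$ beats $d$. Then $d$ loses to $a$ and to $p$, and is dropped.
In the runoff, $a$ loses to $b$ and $e$ loses to~$c$. Then $e$ loses to $a$,
and $p$ loses to~$e$. So $p$ is dropped.
\item Suppose $d$ beats $c$. Then $a$ loses to $c$ and to $p$, and is dropped.
In the runoff, $d$ loses to $e$ and then meets the loser of the match between
$b$ and~$c$. Whoever loses that meeting faces~$p$. Among $b$, $c$, and $d$, the
only one that $p$ beats is~$d$. Since $d$ beats $c$, it follows that $p$
survives exactly if $c$ beats $b$ and $b$ beats~$d$.
\end{itemize}
So $p$ wins exactly if $d$ beats $c$, $c$ beats $b$, and $b$ beats~$d$.

This happens exactly if all manipulators rank $b$ above $d$, weight at least
$Q$ of them ranks $d$ above $c$, and weight at least $Q$ of them ranks $c$
above~$b$. No vote does all three, so the last two groups are disjoint and
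each has weight exactly~$Q$. Conversely, given a partition, let one half rank
$b>d>c$ and the other half rank $c>b>d$.
\end{proof}

Like other seeded rules, Relegation is not neutral. Our second example uses two
standard neutral rules. In TopCycle \Then\ Plurality, the members of the top
cycle advance to the runoff. Those with the greatest weight of first places in
the restricted votes then win.

\begin{theorem}\label{t:tc}
For each fixed number $\ell\ge4$ of candidates, weighted manipulation of
TopCycle \Then\ Plurality is $\np$-complete without revoting and is in $\p$
with revoting.
\end{theorem}

\begin{proof}
For hardness, use the following nonmanipulators, all of whom rank the $\ell-4$
further candidates last.
\begin{center}
\begin{tabular}{r|l}
Weight & Vote\\ \hline
$6Q$ & $p>b>a>c$\\
$7Q$ & $b>a>c>p$\\
$2Q$ & $a>c>p>b$\\
$5Q$ & $a>p>b>c$\\
$2Q$ & $c>a>p>b$
\end{tabular}
\end{center}
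The values of $m_0$ on $(p,b)$, $(b,a)$, $(a,p)$, $(a,c)$, and $(b,c)$ are
$8Q$, $4Q$, $10Q$, $18Q$, and $14Q$, all greater than $M=2Q$. Also,
$m_0(p,c)=0$. So the top cycle is $\{p,a,b,c\}$ if manipulators of weight at
least $Q$ rank $c$ above $p$, and is $\{p,a,b\}$ otherwise.

On $\{p,a,b\}$, the score of $a$ is at least $9Q$ and that of $p$ is at most
$8Q$. On $\{p,a,b,c\}$, the nonmanipulators give these four candidates the
scores $6Q$, $7Q$, $7Q$, and $2Q$. So for $p$ to win, manipulator weight at
least $Q$ must rank $c$ above $p$, and weight at least $Q$ must rank $p$
above~$c$. This is a partition. Conversely, if one half ranks $p$ first and the
other ranks $c$ first, the scores are $7Q$, $7Q$, $7Q$, and $3Q$, and $p$ is a
winner.

With revoting, it is optimal to rank $p$ first in the runoff. We claim that in
round~1 it suffices to try the $\ell!$ elections $E[\pi]$. Suppose that some
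votes produce a top cycle $W$ containing~$p$. We show that some $E[\pi]$ has
top cycle $W$ or~$\{p\}$.

For distinct $x,y\in W$, call the arc $x\to y$ \emph{possible} if
$m_0(x,y)\ge-M$, and \emph{sure} if $m_0(x,y)\ge M$. The possible arcs make $W$
strongly connected, and each pair has a possible arc in at least one direction.
If $x\to y$ is not sure, then $m_0(y,x)>-M$, so $y\to x$ is possible. If no arc
is sure, this inequality shows that $p$ beats everyone when all manipulators
rank it first, and we are done.

So assume that there is a sure arc. We grow a strongly connected digraph $G$ of
possible arcs in which the unsure arcs form no cycle. Begin with a simple cycle
through a sure arc. While $G$ does not span $W$, there is a path of possible
arcs
\[
u\to z_1\to\cdots\to z_j\to v\qquad(j\ge1)
\]
with $u$ and $v$ in $G$, perhaps equal, and with distinct $z_i$ outside~$G$. If
this path has a sure arc, add it to~$G$. Every new cycle uses the whole path,
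so the invariant is kept.

Otherwise both arcs between $u$ and $z_1$ are possible. Choose a vertex
$u'\ne u$ of~$G$. At least one of $u\to z_1\to u'$ and $u'\to z_1\to u$
consists of possible arcs. If that path has a sure arc, add it. If it has none,
then both paths consist of possible arcs. Add the one that runs forward in a
topological order of the unsure arcs of~$G$. Again the invariant is kept.

Once $G$ spans $W$, let $\pi$ list $W$ in a topological order of the unsure
arcs of $G$, followed by $C-W$. In $E[\pi]$, the tail of each arc of $G$ weakly
beats its head. Also, the members of $W$ still beat all nonmembers, since they
now have the full support of the manipulators. Hence $\TC(E[\pi])=W$.
\end{proof}

\section{Conclusions and Open Problems}

We have determined, up to many-one equivalence, which families of manipulation
problems arise when a well-behaved system is rerun on its own winners. Apart
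from nontriviality, the only constraints are uniform membership in NP and the
reduction from unweighted to weighted manipulation. We have also seen two
simple procedures for which revoting takes weighted manipulation from
NP-complete to~P, in one case for each fixed number of candidates from four on.

Several questions remain. Is there a natural system for which revoting raises
the complexity, or for which a same-system runoff lowers it? Is there a natural
neutral system that separates the runoff and revoting problems when used in
both rounds? And which families of degrees can the weighted problems have when
the number of candidates is fixed?

\begin{thebibliography}{GKNW13}

\bibitem[BL23]{BL} F.~Brandt and P.~Lederer. Characterizing the top cycle via
strategyproofness. \emph{Theoretical Economics}, 18(2), 2023. arXiv:2108.04622.

\bibitem[BTT89]{BTT} J.~Bartholdi, III, C.~Tovey, and M.~Trick. The
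computational difficulty of manipulating an election. \emph{Social Choice and
Welfare}, 6(3), 1989.

\bibitem[CS03]{CS} V.~Conitzer and T.~Sandholm. Universal voting protocol
tweaks to make manipulation hard. In \emph{Proc.\ IJCAI}, 2003.

\bibitem[CSL07]{CSL} V.~Conitzer, T.~Sandholm, and J.~Lang. When are elections
with few candidates hard to manipulate? \emph{Journal of the ACM}, 54(3), 2007.

\bibitem[DNW12]{DNW} J.~Davies, N.~Narodytska, and T.~Walsh. Eliminating the
weakest link: Making manipulation intractable? In \emph{Proc.\ AAAI}, 2012.

\bibitem[EL05]{EL} E.~Elkind and H.~Lipmaa. Hybrid voting protocols and
hardness of manipulation. In \emph{Proc.\ ISAAC}, 2005.

\bibitem[FHH16]{FHH} Z.~Fitzsimmons, E.~Hemaspaandra, and L.~Hemaspaandra.
Manipulation complexity of same-system runoff elections. \emph{Annals of
Mathematics and Artificial Intelligence}, 77, 2016. arXiv:1301.6118.

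\bibitem[GKNW13]{GKNW} S.~Gaspers, T.~Kalinowski, N.~Narodytska, and T.~Walsh.
Coalitional manipulation for Schulze's rule. In \emph{Proc.\ AAMAS}, 2013.

\bibitem[HHM13]{HHM} E.~Hemaspaandra, L.~Hemaspaandra, and C.~Menton. Search
versus decision for election manipulation problems. In \emph{Proc.\ STACS},
2013.

\bibitem[Lad75]{Lad} R.~Ladner. On the structure of polynomial time
reducibility. \emph{Journal of the ACM}, 22(1), 1975.

\bibitem[McG53]{McG} D.~McGarvey. A theorem on the construction of voting
paradoxes. \emph{Econometrica}, 21(4), 1953.

\bibitem[NW13]{NW} N.~Narodytska and T.~Walsh. Manipulating two stage voting
rules. In \emph{Proc.\ AAMAS}, 2013.

\bibitem[NWX12]{NWX} N.~Narodytska, T.~Walsh, and L.~Xia. Combining voting
rules together. In \emph{Proc.\ ECAI}, 2012.

\bibitem[RB72]{RB} K.~Reid and E.~Brown. Doubly regular tournaments are
equivalent to skew Hadamard matrices. \emph{Journal of Combinatorial Theory,
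Series A}, 12, 1972.

\end{thebibliography}

\end{document}
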